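# Computational Thresholds for Bayesian Variable Selection with Anti-hierarchical Constraints under Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Anti-hierarchical constraints (Farcomeni, 2010) forbid given pairs of variables to enter a regression together. We locate the point at which they make the posterior intractable. We assume an orthonormal design, known variance, a Gaussian spike and slab, and independent prior odds $\lambda$ conditioned on the constraints. Each variable is in at most $\Delta$ constraints, with $\Delta\ge3$ fixed.

If $\lambda<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, the standard Gibbs sampler mixes in polynomial time with high probability, for every slab. This requires that the true model obey the constraints and that true variables with inconclusive evidence be rare. For larger $\lambda\le1$ and a slab close to the spike, finding the median model is NP-hard even on null data.

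For a given slab, let $\alpha$ be the probability of missing an effect drawn from it. For $\lambda\le1$ and $\lambda\alpha\to0$, we show that the threshold on null data is asymptotically $\Delta\lambda\alpha=e$. Below it the sampler is also fast on data drawn from the model.

**Keywords:** Constraints, Gibbs sampler, hard-core model, median model, mixing time, variable selection

## 1 Introduction

Consider a regression with $p$ candidate variables, some pairs of which must not be selected together. Two measurements may be incompatible, or two ingredients impossible to mix. Farcomeni (2010) introduced such *anti-hierarchical* constraints into the stochastic search of George and McCulloch (1993). The appeal of the approach is that a plain Gibbs sampler should find the promising models even when $p$ is large. In this paper we ask when that is true.

Guarantees for spike and slab computation have been obtained by Yang *et al.* (2016), Montanari and Wu (2024) and Kumar *et al.* (2025, 2026). They concern priors without logical constraints, for which the difficulty comes from the design. We study the complementary situation. With an orthogonal design the unconstrained posterior is a product measure, so any difficulty is due to the constraints.

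The constrained posterior is a hard-core model, that is, a weighted distribution on the independent sets of a graph. On graphs of maximum degree $\Delta$ such a model is tractable if *every* weight is below
$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}$$
(Weitz, 2006; Anari *et al.*, 2020; Chen *et al.*, 2021). It is NP-hard when the common weight exceeds this value (Sly and Sun, 2012). The positive results do not apply to posteriors. There the weights are proportional to Bayes factors, and even for pure noise a positive fraction of them exceed $\lambda_c$, the largest being a power of $p$.

We show that for independent random weights it is enough for their *means* to stay below $\lambda_c$. A Bayes factor has mean at most one under the null hypothesis, so noise cannot lower the threshold of the prior. We then accommodate true effects of any size, provided those with inconclusive evidence are rare, and find the asymptotic threshold for each slab. On the other side of each threshold we prove that no efficient algorithm finds the median model of Barbieri and Berger (2004), unless NP = RP.

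The closest work concerns other disordered systems. Bezáková *et al.* (2022) and Efthymiou and Feng (2023) treat the hard-core model with a fixed weight on a random graph. Helmuth *et al.* (2021), El Alaoui *et al.* (2023) and Han (2026) treat the Ising model in a random field. The results of Helmuth *et al.* and Han for general graphs need sufficiently strong disorder. We know of no earlier sharp mixing threshold for random weights on arbitrary graphs of bounded degree.

Our proofs use Weitz's recursion in a coupling form (compare Chen and Feng, 2024), the $\ell_q$ contraction of Sinclair *et al.* (2017), and the localization scheme of Chen *et al.* (2021) and Chen and Eldan (2022). Enclosing bad regions in small blocks goes back to Mossel and Sly (2009). The main new step is Lemma 3, which finds such blocks from a first moment bound alone.

Section 2 sets up the model and Section 3 states the thresholds. Section 4 gives a partial extension to collinear designs. Proofs are in the appendices.

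## 2 A Bayesian model with anti-hierarchical constraints

### 2.1 The model

Let $Y\mid\beta\sim N(X\beta,I_n)$ with $X'X=I_p$, $p\ge2$, and put $z=X'Y$. The constraints are the edges of a graph $G$ on $V=\{1,\dots,p\}$ of maximum degree at most $\Delta\ge3$. A model $\gamma\subset V$, identified with its indicator vector, is *admissible* if it contains no edge.

The prior on $\gamma$ is independent Bernoulli$(w)$ conditioned on admissibility, and $\lambda=w/(1-w)$. Given $\gamma$, the $\beta_j$ are independent $N(0,\tau_{\gamma_j}^2)$, with $0\le\tau_0<\tau_1$. Write $g=(1+\tau_1^2)/(1+\tau_0^2)$. The posterior on admissible models is
$$\mu(\gamma)\propto\prod_{j\in\gamma}\Lambda_j,\qquad \Lambda_j=\frac{\lambda}{\sqrt g}\exp\left\{\frac{(1-1/g)z_j^2}{2(1+\tau_0^2)}\right\}.\tag{1}$$

**Remark 1.** Farcomeni (2010) mentions this direct way of imposing the constraints, but works with a parameterization through latent indicators. That parameterization induces a different prior, which we do not analyze. Conditioning treats the two ends of each constraint symmetrically.

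### 2.2 Sampling from the posterior

A sweep of the *collapsed* sampler redraws $\gamma_1,\dots,\gamma_p$ in turn from their conditional laws under $\mu$. A sweep of the *standard* sampler, defined for $\tau_0>0$, draws $\beta$ given $\gamma$, and then each $\gamma_j$ given $\beta$ and $\gamma_{-j}$.

**Definition 1.** *A sampler is* **fast** *if the following holds with probability at least $1-1/p$ over the data. From every admissible start and for every $\epsilon\in(0,1)$, its law is within total variation distance $\epsilon$ of the posterior after $p^C(1+\|z\|^2+\log(1/\epsilon))$ sweeps. The constant $C$ may depend on $\Delta$ and the prior parameters, but not on $p$, $G$ or $\beta$.*

An *approximate median model* contains every variable with posterior inclusion probability above $1/2+1/p$, and none with probability below $1/2-1/p$. Polynomially many runs of a fast sampler give one with high probability.

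We call the data *null* if the $z_j$ are independent $N(0,1+\tau_0^2)$. Every coefficient then comes from the spike, and for $\tau_0=0$ the response is pure noise.

**Definition 2.** *The median model is* **hard** *if, unless NP = RP, no randomized polynomial time algorithm does the following: for every $G$ of maximum degree at most $\Delta$, given $G$ and null data, it returns an approximate median model with probability at least $2/3$.*

Real numbers are handled to polynomially many bits.

### 2.3 Assumptions on the data

Let
$$\chi(\Lambda)=\frac{\min(1,\Lambda)}{1+\log_+\Lambda}.$$
This is small when the evidence about a variable is conclusive in either direction.

**Definition 3.** *The data satisfy* **condition A($\rho$)** *if there is an admissible set $S$, fixed or random, with two properties. Given $S$ and $(z_j)_{j\in S}$, the other $z_j$ are independent centered normals with variances in $[1,1+\tau_0^2]$. Further, for every nonempty $A\subset V$,*
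$$E\prod_{j\in A}\chi(\Lambda_j)1\{j\in S\}\le p\,\rho^{|A|}.\tag{2}$$

**Example 1.** Null data satisfy A(0), and every fixed $\beta$ with admissible support satisfies A(1). For $0<\rho<1$, condition A($\rho$) holds in both of the following cases.

- The support is fixed and admissible, and all but $\log p/\log(1/\rho)$ of the nonzero $|\beta_j|$ exceed a constant depending only on $\rho$ and the prior parameters.
- The support is random and admissible, $\Pr(A\subset S)\le\rho^{|A|}$ for all $A$, and the coefficients are arbitrary but independent of the noise.

Data drawn from the Bayesian model satisfy A($\rho$) with $\rho=wE_1\chi(\Lambda_j)$, where $E_1$ is expectation under the slab.

## 3 Computational properties

The first result gives the threshold that holds for all slabs at once.

**Theorem 1.** *(a) If $\lambda<\lambda_c(\Delta)$, there is $\rho_0=\rho_0(\Delta,w)>0$ such that, for all $\tau_0<\tau_1$, both samplers are fast under A($\rho_0$).*

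*(b) If $\lambda_c(\Delta)<\lambda\le1$, there is $g_0>1$ such that the median model is hard whenever $g\le g_0$.*

*Proof.* See Appendices B and C. □

A diffuse slab helps, and the second result measures by how much. For $w\le1/2$ and $Z$ standard normal, put
$$\alpha=\Pr\left(Z^2\le\frac{\log(g/\lambda^2)}{g-1}\right),\qquad \nu=\lambda\alpha.$$
Here $\alpha$ is the probability that $\Lambda_j\le1$ under the slab. It is the probability that the unconstrained median model misses a true effect.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ there is $\nu_0>0$ such that, whenever $w\le1/2$ and $\nu\le\nu_0$:*

*(a) If $\Delta\nu\le e-\varepsilon$, both samplers are fast under A($\rho$) with $\rho=c\varepsilon/(\Delta^2\nu)$. In particular they are fast on null data and on data drawn from the model. If also $\Delta^2\nu\le c\varepsilon$, they are fast for every $\beta$ with admissible support.*

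*(b) If $\Delta\nu\ge e+\varepsilon$, the median model is hard.*

*Proof.* See Appendices B and C. □

Thus the largest tractable number of constraints per variable is asymptotic to $e/(\lambda\alpha)$.

**Example 2.** Take $w=1/2$. Since $\lambda_c(5)>1>\lambda_c(6)$, five constraints per variable are safe for every slab under A($\rho_0$), while six can make the median model hard. As $g\to\infty$, the largest tractable $\Delta$ is asymptotic to $e\sqrt{\pi g/(2\log g)}$. The posterior can therefore be easy to sample when the prior is NP-hard to sample.

**Remark 2.** The randomness of the data is essential. A worst-case response can make all $\Lambda_j$ equal to any large constant, and sampling is then NP-hard for every $\Delta\ge3$ and every slab.

**Remark 3.** Proposition 1 and Lemma 1 below give more than Theorem 1(a). Any hard-core model with independent positive weights of mean at most $\lambda<\lambda_c(\Delta)$ has polynomial relaxation time with probability at least $1-1/p$. A vertex may thus stand for a block of columns, orthogonal to the other blocks, with any grouping or hierarchical structure inside.

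**Remark 4.** We do not optimize the exponent $C$, and hardness is proved for null data only. For small $\Delta$, we do not know whether Theorem 1(a) holds for all slabs when the data are drawn from the model.

## 4 Extension to collinear designs

Anti-hierarchical constraints are also used to keep correlated variables apart. Suppose now that $\tau_0=0$, the columns have unit norm, and two columns are orthogonal unless they are joined in $G$. Every admissible model is then orthonormal, so (1) still holds, but the $z_j$ are dependent. The design may be singular, with $p>n$.

Let $\Gamma$ be an upper bound on the eigenvalues of $X'X$; one can always take $\Gamma=\Delta+1$. Define $s$ by
$$\frac1s=\frac{2(\Delta-1)}{\Delta-2}-(\Delta-1)\log\frac{\Delta-1}{\Delta-2}.\tag{3}$$
For $\Delta=3,4,5$ the value of $1/s$ is about $2.61$, $1.78$, $1.52$.

**Theorem 3.** *In this setting assume either (i) $\lambda<\lambda_c(\Delta)$ and $\Gamma\le1/s$, or (ii) $\tau_1$ exceeds a constant depending on $\Delta$ and $w$. For every $B_*$ there is $\rho_1>0$, depending on $B_*$, $\Delta$ and the prior parameters, with the following property. Suppose $\beta$ is independent of the noise, $\max_j|\beta_j|\le B_*$, and $\Pr(A\subset\operatorname{supp}\beta)\le p\rho_1^{|A|}$ for all $A$. Then the collapsed sampler is fast, with $C$ depending also on $B_*$.*

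*Proof.* See Appendix D. □

## References

N. Anari, K. Liu, and S. Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.

M.M. Barbieri and J.O. Berger (2004). Optimal predictive model selection. *Annals of Statistics*, **32**, 870–897.

I. Bezáková, A. Galanis, L.A. Goldberg, and D. Štefankovič (2022). Fast sampling via spectral independence beyond bounded-degree graphs. *ICALP*.

W.-K. Chen, N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, **280**, 643–689.

X. Chen and W. Feng (2024). Rapid mixing via coupling independence for spin systems with unbounded degree. Preprint.

X. Chen, W. Feng, Y. Yin, and X. Zhang (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. *FOCS*.

Y. Chen and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

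I. Chlebicka, K. Łatuszyński, and B. Miasojedow (2023). Solidarity of Gibbs samplers: the spectral gap. Preprint.

C. Efthymiou and W. Feng (2023). On the mixing time of Glauber dynamics for the hard-core and related models on $G(n,d/n)$. arXiv:2302.06172.

A. El Alaoui, R. Eldan, R. Gheissari, and A. Piana (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

A. Farcomeni (2010). Bayesian constrained variable selection. *Statistica Sinica*, **20**, 1043–1062.

E.I. George and R.E. McCulloch (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association*, **88**, 881–889.

Y. Han (2026). Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.

T. Helmuth, H. Lee, W. Perkins, M. Ravichandran, and Q. Wu (2021). Approximation algorithms for the random-field Ising model. arXiv:2108.11889.

S. Kumar, P. Sarkar, K. Tian, and Y. Zhu (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

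S. Kumar, P. Sarkar, K. Tian, and Y. Zhu (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

D.A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

A. Montanari and Y. Wu (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

E. Mossel and A. Sly (2009). Rapid mixing of Gibbs sampling on graphs that are sparse on average. *Random Structures and Algorithms*, **35**, 250–270.

A. Sinclair, P. Srivastava, D. Štefankovič, and Y. Yin (2017). Spatial mixing and the connective constant: optimal bounds. *Probability Theory and Related Fields*, **168**, 153–197.

A. Sly and N. Sun (2012). The computational hardness of counting in two-spin models on $d$-regular graphs. arXiv:1203.2602.

D. Weitz (2006). Counting independent sets up to the tree threshold. *STOC*.

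Y. Yang, M.J. Wainwright, and M.I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics*, **44**, 2497–2532.

## A A variance inequality for random weights

Write $N(x)$ for the neighbors of $x$ and $N[x]=N(x)\cup\{x\}$. We use the same notation for sets, and put $\partial B=N(B)\setminus B$. A subscript $U$ denotes intersection with $U$. For a vector $r$, let $r(A)=\sum_{j\in A}r_j$.

Fix $a\in(0,1]$ and $q=1+a$. For $R>0$ put $m=R/(1+R)$ and $\psi=\log(1+R)$, so that $m\le\min(1,\psi)$. Define the nondecreasing function
$$\kappa(\Lambda)=\sup\{m^q(t/\psi)^a:\ R>0,\ t\ge0,\ Re^t\le\Lambda\}.$$

**Proposition 1.** *Let $\mu$ be the hard-core model on $G$ with random weights $\Lambda_j>0$, and let $S$ be an admissible set satisfying (2). Let $\Lambda_j^0$, $j\in V$, be independent variables of mean at most $\lambda$, independent of $(S,(\Lambda_j)_{j\in S})$, with $\Lambda_j\le\Lambda_j^0$ for $j\notin S$. Put $b_j=\log(1+\Lambda_j^0)$ and $T_x=b(N(x))$. Suppose*
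$$(\Delta-1)\max_jE\kappa(\Lambda_j^0)+\Delta\rho^a\max_xE[T_x(2+T_x)^2]\le\theta<1.\tag{4}$$
*Then there is $C=C(\Delta,\lambda,a,\theta)$ such that, with probability at least $1-1/p$, for all $f$,*
$$\operatorname{Var}_\mu f\le p^C\sum_jE_\mu\operatorname{Var}(f\mid\gamma_{-j}).\tag{5}$$

We need three lemmas. The first will be used to verify (4).

**Lemma 1.** *(i) Always $\kappa(\Lambda)\le\min(\Lambda,1+\log_+\Lambda)$. If $a=1$, then $\kappa(\Lambda)\le\Lambda/e$.*

*(ii) The number $s$ in (3) lies in $(0,1]$, and for a suitable $a$ we have $\kappa(\Lambda)\le(\Lambda/\lambda_c)^s/(\Delta-1)$ for all $\Lambda$.*

*Proof.* Part (i) follows from $m^q(t/\psi)^a\le\min(1,\Lambda e^{-t})\,t^a$.

For (ii), the function $\phi(m)=m/\psi=\int_0^1(1-m)^y\,dy$ is concave and lies between $1-m$ and $1$. Let $d=\Delta-1$ and $m_*=1/d$, with corresponding values $R_*,\psi_*,\phi_*$. Let $t_*=d\psi_*=1/\phi_*$, so that $R_*e^{t_*}=\lambda_c$. Choose
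$$a=\frac{1-m_*}{2\phi_*-(1-m_*)}\in(0,1].$$
Then $a\phi_*$ equals the number $s$ in (3), so $s\in(0,1]$.

The derivative of $q\log m-a\log\psi$ with respect to $\log R$ is $q(1-m)-a\phi(m)$. This is convex in $m$, equals $s$ at $m_*$, and vanishes at $m=1$. Hence it is at least $s$ for $m<m_*$ and at most $s$ for $m>m_*$. So $m^q\psi^{-a}R^{-s}$ is largest at $R_*$.

Also $t^ae^{-st}$ is largest at $a/s=t_*$. At $(R_*,t_*)$ we have $m^q(t/\psi)^a=1/d$. Therefore $m^q(t/\psi)^a\le d^{-1}(Re^t/\lambda_c)^s$ for all $R$ and $t$. □

Fix $\delta\in(0,1]$ with $(1+\delta)e^{\delta(\Delta+1)}\theta<1$. Put
$$r_j=1+\log_+(4\Delta^2\Lambda_j^0)\ge b_j,\qquad \xi_j=\chi(\Lambda_j)^a1\{j\in S\}.$$
For $x\in U\subset V$ define recursively, with $T=b(N_U(x))$,
$$\begin{aligned}M(U,x)={}&(1+1/\delta)\,r(N_U[x])^2+(1+\delta)\kappa(\Lambda_x^0)\sum_{u\in N_U(x)}M(U-x,u)\\&+(1+\delta)\,\xi_x(2+T)^2\sum_{u\in N_U(x)}b_u\sum_{y\in N_U(u)\setminus N[x]}M(U-N[x],y).\end{aligned}\tag{6}$$
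By induction, $M(U,x)$ is nondecreasing in $U$.

Take any weights $0<\ell_j\le\Lambda_j$ with $\ell_j=\Lambda_j$ on $S$. Let $\mu_U$ be the hard-core model on $U$ with these weights. Let $W(U,U')$ be the Wasserstein distance between $\mu_U$ and $\mu_{U'}$ for the metric $r(\gamma\triangle\gamma')$.

**Lemma 2.** *(i) If $A\subset U$ and $t=-\log\mu_U(\gamma\cap A=\emptyset)$, then*
$$W(U,U-A)^q\le t^a\sum_{x\in A}M(U,x).$$

*(ii) If $B\subset U$, then*
$$W(U,U-B)\le r(B)+\bar t^{\,a/q}\Big(\sum_{y\in U-B}\mu_U\big(y\in N(\gamma\cap B)\big)M(U-B,y)\Big)^{1/q},$$
*where $\bar t=b(B)$ if $B\cap S=\emptyset$, and $\bar t=b(B\cup\partial B)$ otherwise.*

*Proof.* We first show that (i) for the set $U-B$ implies (ii). Given $\sigma=\gamma\cap B$, the rest of $\gamma$ has law $\mu_{U-B-N(\sigma)}$. Put $t_\sigma=-\log\mu_{U-B}(\gamma\cap N(\sigma)=\emptyset)$. Applying (i) for each $\sigma$, and then Hölder's inequality, gives (ii) with $Et_\sigma$ in place of $\bar t$.

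The law of $\sigma$ is proportional to $\ell^\sigma e^{-t_\sigma}$, where $\ell^\sigma=\prod_{j\in\sigma}\ell_j$. By Jensen's inequality,
$$Et_\sigma\le\log\frac{\sum_\sigma\ell^\sigma}{\sum_\sigma\ell^\sigma e^{-t_\sigma}}.$$
The numerator is at most $e^{b(B)}\prod_{j\in B\cap S}(1+\ell_j)$. In the denominator keep only the sets $\sigma\subset B\cap S$, all of which are admissible. Their neighbors lie outside $S$, so $t_\sigma\le b(\partial B)$, and $t_\emptyset=0$. Hence $Et_\sigma\le\bar t$.

We prove (i) by induction on $|U|$, starting with $A=\{x\}$. Let $t=-\log\mu_{U-x}(\gamma\cap N(x)=\emptyset)$. The odds of $x$ under $\mu_U$ are $R=\ell_xe^{-t}$, and $-\log\mu_U(x\notin\gamma)=\psi$. Conditioning on whether $x\in\gamma$ gives
$$W(U,U-x)\le m\,[r_x+W(U-x,U-N[x])].\tag{7}$$
We use $m^q\le\psi^a$ and $(y_1+y_2)^q\le(1+1/\delta)y_1^q+(1+\delta)y_2^q$.

If $x\notin S$, bound the last distance in (7) by (i) for $U-x$. Since $m^qt^a\le\psi^a\kappa(\Lambda_x^0)$, the first two terms of (6) give $W(U,U-x)^q\le\psi^aM(U,x)$.

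If $x\in S$, bound it by (ii) for $U-x$, with $B=N_U(x)$. This set is disjoint from $S$. Thus $\bar t=T$, $t\le T$, and each $u\in B$ is included with probability at most $b_u$. Now $\psi\ge\log\Lambda_x-T$ gives
$$\frac m\psi\le\min\Big(1,\frac1{(\log\Lambda_x-T)_+}\Big)\le\frac{2+T}{1+\log_+\Lambda_x}.$$
Together with $m\le\min(1,\Lambda_x)$, this yields $m^qT^a\le\psi^a\xi_x(2+T)^2$. The first and third terms of (6) give the same conclusion.

For $A=\{x_1,\dots,x_k\}$, delete the vertices one at a time. The corresponding values $\psi_i$ add up to $t$. By monotonicity of $M$,
$$W(U,U-A)\le\sum_i\psi_i^{a/q}M(U,x_i)^{1/q},$$
and Hölder's inequality finishes the proof. □

The quantities $M(V,x)$ can be as large as a power of $p$. The next lemma shows that deleting a small set removes the excess.

**Lemma 3.** *With probability at least $1-1/p$, every $v\in V$ has a connected set $B\supset N[v]$ with*
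$$r(B\cup\partial B)\le C\log p,\qquad\sum_{x\in\partial B}M(V-B,x)\le C\log p.$$

*Proof.* Iterating (6) writes $M(U,x)=\sum_\pi\omega(\pi)$ as a sum over *routes* from $x$ in $U$. A route is a sequence of moves, of three kinds corresponding to the three terms:

- a *stop*, which uses $N_U[x]$ and ends the route;
- a *short move* to $u$, which uses $x$;
- a *long move* through $u$ to $y$, which uses $N_U[x]$.

After each move the used vertices are deleted from $U$. The weight $\omega(\pi)$ is the product of the coefficients in (6). The set $V(\pi)$ of used vertices is connected and contains $x$.

Define $\bar\omega(\pi)$ by replacing each $\xi$ by $\rho^a$ and then each coefficient by its mean. A coefficient involves only the vertices used by its move. So independence, (2) and Jensen's inequality give
$$E\prod_i\omega(\pi_i)\le p\prod_i\bar\omega(\pi_i)\quad\text{whenever the }V(\pi_i)\text{ are disjoint}.\tag{8}$$

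Suppose $x$ has a neighbor outside $U$. The same is then true at every later stage of a route. At each stage there are at most $\Delta-1$ short moves, so by (4) the mean coefficients of the short and long moves add up to at most $(1+\delta)\theta$. A move uses at most $\Delta+1$ vertices, and a stop has bounded mean coefficient. Summing a geometric series,
$$\sum_\pi\bar\omega(\pi)e^{\delta|V(\pi)|}\le C_1.\tag{9}$$

Let $K=\lceil4\delta^{-1}\log p\rceil+\Delta+2$ and $Q=C_1\Delta K$. Fix $v$ and set $B_0=N[v]$. A *history* is a sequence $\pi_1,\dots,\pi_k$ in which $\pi_i$ is a route in $V-B_{i-1}$ starting in $\partial B_{i-1}$, $B_i=B_{i-1}\cup V(\pi_i)$, and $|B_{k-1}|<K\le|B_k|$. Put
$$H=\sum_{\text{histories}}\ \prod_i\frac{\omega(\pi_i)}Q.$$

If $|B|<K$, then $|\partial B|\le\Delta K$. By (9), the numbers $\bar\omega(\pi)e^{\delta|V(\pi)|}/Q$ add up to at most one over all routes leaving $B$. By backward induction on $|B|$, their products along histories also add up to at most one. Every history uses at least $K-\Delta-1$ vertices, so (8) gives
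$$EH\le p\,e^{-\delta(K-\Delta-1)}\le p^{-3}.$$

On the other hand, suppose that every connected $B\supset N[v]$ with $|B|<K$ has $\sum_{x\in\partial B}M(V-B,x)\ge Q$. The numbers $\omega(\pi)/Q$ then add up to at least one over the routes leaving each such $B$. Backward induction gives $H\ge1$. This has probability at most $p^{-3}$. So, outside an event of probability $p^{-2}$, every $v$ has a connected $B\supset N[v]$ with $|B|<K$ and sum below $Q$.

Finally, $B\cup\partial B$ is connected and has at most $(\Delta+1)K$ elements. There are at most $p(e\Delta)^k$ connected sets of size $k$, and $Ee^{r_j}\le e(1+4\Delta^2\lambda)$. By Markov's inequality and a union bound, all connected sets $A$ of size at most $(\Delta+1)K$ have $r(A)\le CK$, with probability at least $1-1/(2p)$. □

*Proof of Proposition 1.* Work on the event of Lemma 3, which does not depend on $\ell$. Let $v\in U$, and take the corresponding $B$. Lemma 2(ii) shows that both $\mu_U$ and $\mu_{U-N[v]}$ are within $O(\log p)$ of $\mu_{U-B}$. Therefore, for all $U$, $v$ and $\ell$,
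$$\sum_jr_j\,\big|\mu_U(j\in\gamma\mid v\in\gamma)-\mu_U(j\in\gamma)\big|\le r_v+W(U,U-N[v])\le\eta,\tag{10}$$
with $\eta=O(\log p)$.

Draw $\gamma\sim\mu$. Give each $j\notin S$ an independent exponential clock of rate $r_j$, and reveal $j$ when its clock rings, provided $j\in\gamma$. Let $A_t$ be the set revealed by time $t$. Given the past, $\gamma\setminus A_t$ has law $\mu_U$, with $U=V-N[A_t]$ and $\ell_j=\Lambda_je^{-r_jt}$ off $S$. Use a subscript $t$ for this conditional law, and put $m_j=E_t\gamma_j$.

A vertex $j\in U\setminus S$ is revealed at rate $r_jm_j$. The martingale $E_tf$ then jumps by $\operatorname{Cov}_t(f,\gamma_j)/m_j$. Hence
$$-\frac d{dt}E\operatorname{Var}_tf=E\sum_{j\in U\setminus S}\frac{r_j}{m_j}\operatorname{Cov}_t(f,\gamma_j)^2.$$
The sum is at most $\operatorname{Var}_tf$ times the largest eigenvalue of the matrix with entries $\operatorname{Cov}_t(\gamma_v,\gamma_j)r_j/m_v$. Its absolute row sums are at most $\eta$, by (10). Thus $\operatorname{Var}_\mu f\le e^\eta E\operatorname{Var}_1f$.

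At time one, all weights off $S$ are at most $1/(4\Delta^2)$. Consider the Hamming metric in which vertices of $S$ have length $1$ and the others have length $2\Delta$. Take two admissible models differing only at $x$, and couple their single-site updates. An update at $x$ removes the disagreement.

The updates at the neighbors of $x$ add, in total, an expected length of at most $\Delta$ if $x\notin S$. If $x\in S$, its neighbors are all outside $S$, and they add at most $\Delta\cdot2\Delta/(4\Delta^2)=1/2$. In both cases this is half the length of $x$. Path coupling and the resulting spectral gap bound (Levin and Peres, 2017, Theorems 14.6 and 13.1) give
$$\operatorname{Var}_1f\le2\sum_jE_1\operatorname{Var}_1(f\mid\gamma_{-j}).$$
Take expectations. Further conditioning only reduces an expected conditional variance, so (5) holds with $2e^\eta$ in place of $p^C$. □

## B Proof of Theorems 1(a) and 2(a)

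**Lemma 4.** *If (5) holds with probability at least $1-1/p$, both samplers are fast.*

*Proof.* We use a projection argument in the spirit of Chlebicka *et al.* (2023). The $k\le p+1$ updates of a sweep act on centered functions as orthogonal projections $P_j$, with product $P$. Suppose
$$\|f\|^2\le K'\sum_j\|f-P_jf\|^2.\tag{11}$$
As the projections are applied in turn, the squared increments add up to $\|f\|^2-\|Pf\|^2$. Some intermediate function lies in the range of $P_j$, so $\|f-P_jf\|^2\le k(\|f\|^2-\|Pf\|^2)$. Therefore $\|P\|^2\le1-1/(K'k^2)$.

For the collapsed sampler, (11) is (5). For the standard one, let $F=P_0f=E(f\mid\gamma)$ and $P_jf=E(f\mid\beta,\gamma_{-j})$. If no neighbor of $j$ is included, the odds of $\gamma_j=1$ given $\beta$ are at least $\lambda\tau_0/\tau_1$, whatever $\beta$ is. Comparing the probabilities of adding $j$ in the two samplers,
$$\|F-P_jF\|^2\ge\frac{\lambda\tau_0}{\lambda\tau_0+\tau_1}E_\mu\operatorname{Var}(F\mid\gamma_{-j}).$$
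Also $\|f\|^2=\|f-F\|^2+\|F\|^2$ and $\|F-P_jF\|\le\|f-P_jf\|+\|f-F\|$. So (5) gives (11) with $K'$ polynomial in $p$.

After $i$ sweeps from $\gamma^0$, the total variation distance is at most $\mu(\gamma^0)^{-1/2}\|P\|^i$. Finally,
$$-\log\mu(\gamma^0)\le\sum_j(\log2+|\log\Lambda_j|)=O(p+\|z\|^2).\qquad\square$$

Under A($\rho$), rescale the $z_j$ with $j\notin S$ to have variance $1+\tau_0^2$, and draw fresh variables with that variance on $S$. Let $\Lambda_j^0$ be the resulting weights in (1). They are i.i.d. with mean $\lambda$, are independent of $(S,(z_j)_{j\in S})$, and dominate $\Lambda_j$ off $S$. It remains to verify (4).

*Proof of Theorem 1(a).* By Lemma 1(ii) and Jensen's inequality, the first term of (4) is at most $(\lambda/\lambda_c)^s<1$. The expectation in the second term is bounded in terms of $\Delta$ and $\lambda$. So (4) holds for small $\rho$. □

For Theorem 2, write $E_0$ and $E_1$ for expectation under the spike and the slab. Then $E_0F(\Lambda)=\lambda E_1[F(\Lambda)/\Lambda]$.

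**Lemma 5.** *For $w\le1/2$ we have $E_0[\Lambda;\Lambda\le1]=\nu$. As $\nu\to0$, uniformly in $w$ and $g$, each of the following is $o(\nu)$:*
$$E_0[\Lambda^2;\Lambda\le1],\qquad E_0[(1+\log\Lambda)^3;\Lambda>1],\qquad wE_1\chi(\Lambda).$$

*Proof.* The identity is the definition of $\nu$. Let $L=\log(\sqrt g/\lambda)$. Then $\lambda\ge e^{-L}$, and $2L/(g-1)\ge1/g\ge e^{-2L}$. Hence $\nu\ge e^{-L}\Pr(|Z|\le e^{-L})$, and $L\to\infty$ as $\nu\to0$.

Under the slab, $\log\Lambda+L$ has the law of $(g-1)Z^2/2$. Its density $f$ is such that $\sqrt y f(y)$ is decreasing. Since $\int_0^{L/2}f\le\alpha$, we get
$$f(y)\le\frac\alpha{\sqrt{2Ly}}\le\frac\alpha L\qquad(y\ge L/2).$$

The first quantity equals $\lambda E_1[\Lambda;\Lambda\le1]$, which is at most $\nu(e^{-L/2}+1/L)$. The second is at most $(\nu/L)\int_0^\infty(1+h)^3e^{-h}\,dh$. The third is at most the first plus $\nu L^{-1/2}\int_0^\infty(1+h)^{-1}h^{-1/2}\,dh$. □

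*Proof of Theorem 2(a).* Take $a=1$. Lemmas 1(i) and 5 give $E\kappa(\Lambda^0_j)\le(1+o(1))\nu/e$, and $Eb_j^k=O(\nu)$ for $k=1,2,3$. Since $\Delta\nu\le e$, it follows that $E[T_x(2+T_x)^2]\le C_2\Delta\nu$ for an absolute constant $C_2$. The left side of (4) is thus at most
$$(1+o(1))(1-\varepsilon/e)+C_2\rho\Delta^2\nu.$$
This is below one for $c=1/(2eC_2)$ and small $\nu_0$.

For data drawn from the model, $\Pr(A\subset\gamma)\le w^{|A|}$, so we can take $\rho=wE_1\chi(\Lambda)=o(\nu)$. Then $\rho\Delta^2\nu=o(1)$. The last claim follows because every $\beta$ with admissible support satisfies A(1). □

## C Proof of Theorems 1(b) and 2(b)

Write $Z_G$ for the normalizing constant of a hard-core model on $G$. We use the following result of Sly and Sun (2012, Theorem 1 and the statement after Theorem 2). *For $D\ge3$ and $\zeta>\lambda_c(D)$ there is $c_0>0$ such that, unless NP = RP, no randomized polynomial time algorithm approximates $\log Z_H$ at common weight $\zeta$ to within $c_0|H|$ on all $D$-regular graphs $H$.*

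**Lemma 6.** *Let $w\le1/2$, and suppose that an algorithm as in Definition 2 exists. Then for every $\epsilon>0$ one can estimate $E_0\log Z_G$ to within $\epsilon p$, in randomized polynomial time, on all graphs of maximum degree at most $\Delta$.*

*Proof.* Let $G_i$ be the subgraph on the first $i$ vertices. Let $c_i$ be the probability, under the posterior on $G_{i-1}$, that no neighbor of $i$ is included. Then $Z_{G_i}=Z_{G_{i-1}}(1+\Lambda_ic_i)$, and $c_i$ is independent of $\Lambda_i$. With $\Psi(y)=E_0\log(1+y\Lambda)$ and $F_i(y)=\Pr(c_i>y)$,
$$E_0\log Z_G=\sum_i\int_0^1\Psi'(y)F_i(y)\,dy,\qquad 0\le\Psi'\le\lambda.$$
So it suffices to estimate each $F_i$ in $L^1[0,1]$.

Fix a large integer $J$, and let $I_k=((k-1)/J,k/J]$ for $1\le k\le J$. Since $\lambda\le1$, each event $1/\Lambda\in I_k$ has positive probability. Form a large constant number of disjoint copies of $G_i$, simulate null data, and run the algorithm on their union.

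In each copy the posterior odds of $i$ are $\Lambda_ic_i$. Suppose the algorithm succeeds and $1/\Lambda_i\in I_k$. If there are enough copies, $i$ is selected when $c_i>(k+1)/J$, and is not selected when $c_i\le(k-2)/J$.

Among the copies with $1/\Lambda_i\in I_k$, consider the fraction in which $i$ is selected. By independence of $c_i$ and $\Lambda_i$ and the law of large numbers, with probability at least $0.6$ it lies in
$$\big[F_i((k+1)/J)-1/J,\ F_i((k-2)/J)+1/J\big].$$
Taking medians over $O(\log p)$ repetitions makes this true for all $i$ and $k$ with high probability. Use these medians as step function estimates. Since $F_i$ is monotone, the $L^1$ error is at most $4/J$. □

Given a $D$-regular graph $H$, replace each vertex $x$ by a clique of size $k$, and join two cliques completely when their vertices are adjacent. The resulting graph $G$ has degree $(D+1)k-1$. Moreover, $Z_G$ equals $Z_H$ with weights $\Lambda'_x$, the sum of the weights in the clique of $x$.

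The derivative of $\log Z_H$ with respect to $\log(1+\Lambda_x')$ lies in $[0,1]$. Therefore
$$\big|E_0\log Z_G-\log Z_H(\zeta)\big|\le|H|\,E_0\big|\log(1+\Lambda_x')-\log(1+\zeta)\big|.\tag{12}$$
If the last expectation is below $c_0/2$ and $G$ has degree at most $\Delta$, Lemma 6 with $\epsilon=c_0/(2k)$ shows that the median model is hard.

*Proof of Theorem 1(b).* Take $D=\Delta$, $k=1$ and $\zeta=\lambda$. The expectation in (12) is at most $E_0|\Lambda-\lambda|$, which tends to zero as $g\downarrow1$. □

*Proof of Theorem 2(b).* Since $(D+1)\lambda_c(D)\to e$, we can choose $D$ and $\zeta$, depending only on $\varepsilon$, with
$$\lambda_c(D)<\zeta<\frac{e+\varepsilon}{D+1}.$$
Let $k=\lfloor\zeta/\nu\rfloor$. The degree of $G$ is then below $(e+\varepsilon)/\nu\le\Delta$.

Split $\Lambda_x'$ into the terms that are at most one and the others. By Lemma 5, the first part has mean $k\nu\to\zeta$ and variance $k\cdot o(\nu)\to0$. The other terms increase $\log(1+\Lambda_x')$ by at most $\sum_j\log(1+\Lambda_j)1\{\Lambda_j>1\}$, whose mean is $k\cdot o(\nu)\to0$. So the expectation in (12) tends to zero as $\nu\to0$. □

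## D Proof of Theorem 3

We repeat Appendix A with $S=\emptyset$ and $\Lambda^0=\Lambda$, so there are no long moves. Independence was used only in (8) and in the union bound for $r(A)$.

Chen *et al.* (2015, Theorem 1) prove the following. If $(Z_j)$ is a centered Gaussian vector with unit variances and covariance at most $\Gamma I$, then for nonnegative functions $F_j$,
$$E\prod_jF_j(Z_j)\le\prod_j\|F_j\|_\Gamma,$$
where the norm is that of $L^\Gamma(N(0,1))$.

We apply this with each $F_j$ equal to one of $\kappa(\Lambda)$, $r^2$ and $e^{r/(2\Gamma)}$, viewed as functions of $z_j$. Let $S'=\operatorname{supp}\beta$. Given $\beta$, the mean of $z_j$ is zero outside $N[S']$, and at most $(\Delta+1)B_*$ in absolute value inside. Such a shift multiplies each of the three norms by at most a finite constant $C_3\ge1$.

Now $|A\cap N[S']|\le(\Delta+1)|S'\cap N[A]|$. Expanding over subsets of $N[A]$,
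$$E\,C_3^{|A\cap N[S']|}\le p\,(1+\rho_1C_3^{\Delta+1})^{(\Delta+1)|A|}.$$
Thus $E\prod_{j\in A}F_j(z_j)\le p\prod_{j\in A}\vartheta\|F_j\|_\Gamma$, where $\vartheta\to1$ as $\rho_1\to0$.

Since $r_j\ge1$, we have $r(N_U[x])^2\le(\Delta+1)^2\prod_{j\in N_U[x]}r_j^2$. So (8) holds with means replaced by these norms multiplied by $\vartheta$. The union bound holds with $e^{r/(2\Gamma)}$ in place of $e^r$. Condition (4) becomes $\vartheta(\Delta-1)\|\kappa(\Lambda)\|_\Gamma<1$.

In case (i), $s\Gamma\le1$, so Lemma 1(ii) and Jensen's inequality give $(\Delta-1)\|\kappa(\Lambda)\|_\Gamma\le(\lambda/\lambda_c)^s<1$. In case (ii), take $\Gamma=\Delta+1$. As $\tau_1\to\infty$ we have $\Lambda\to0$ pointwise, while $\kappa(\Lambda)\le1+\log_+\lambda+z_j^2/2$. So the norm tends to zero by Lemma 1(i) and dominated convergence.

In both cases (5) follows for small $\rho_1$, and Lemma 4 completes the proof. □
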